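\documentclass[reqno,12pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{A short proof of the operator limit of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Banerjee constructed an operator $\mathcal{W}$ on an extension of $L^2[0,1]$ built from Brownian sheets, and showed that Wigner matrices converge to it in a suitable sense. We give a short proof of this theorem for real or complex entries with all moments finite. We show that, for self-adjoint matrices of bounded norm, this convergence is equivalent to a law of large numbers, so that one mean and one variance bound suffice. For real entries we also recover the central limit theorem behind the original proof, from a cumulant bound and the concatenation of two walks.
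\end{abstract}
\maketitle

\section{Introduction}
Wigner \cite{Wig} derived the semicircular law by counting walks on trees. That law describes eigenvalues, and one may ask whether the matrices themselves have a limit. At the spectral edge, tridiagonal models of the Gaussian ensembles lead to the stochastic Airy operator \cite{RRV}. On the global scale, Banerjee \cite{Ban} regards a Wigner matrix as a kernel $K_n$ on a grid in $[0,1]$. The main result of that paper, \cite[Theorem 5]{Ban}, is the convergence $K_n\rightsquigarrow\mathcal W$ to an operator defined through independent Brownian sheets, when the entries satisfy $\E|x_{i,j}|^d\le (C_1d)^{C_2d}$ for all $d$.

The proof in \cite{Ban} introduces kernels that sum over self-avoiding paths. It proves a central limit theorem for them by classifying the extremal collections of walks and verifying Wick's formula, and it finds the covariance by comparison with Gaussian kernels. A further enumeration approximates the powers of $K_n$ by combinations of the path kernels. The convergence of inner products, which is part of the theorem, is left to the reader.

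Our proof uses none of these steps. It applies to real or complex entries with all moments finite, and it rests on one observation. For self-adjoint $K_n$ of bounded norm, $K_n\rightsquigarrow\mathcal W$ is equivalent to
\begin{equation}\label{eq:lln}
\langle \I_Q,K_n^l\I_P\rangle_n\pto\beta_l\,|P\cap Q|
\end{equation}
for all $l\ge1$ and all intervals $P,Q$ with rational endpoints, where $\beta_l$ is the $l$th semicircular moment. The reason is that the definition of $\rightsquigarrow$ permits corrections of vanishing norm, and such corrections can prescribe the fluctuations. For Wigner matrices, \eqref{eq:lln} follows from Wigner's count and Chebyshev's inequality.

The argument in \cite{Ban}, which is written for real entries, gives more than the statement of the theorem: the Brownian sheets describe the actual fluctuations of $K_n^l\I_P$ about its mean. We prove this too, for real entries, in Theorem \ref{thm:clt}. The estimate that bounds the variance also makes every cumulant of order at least three tend to zero. For the covariance, we join two open walks into one closed walk, and Wigner's count applies again. Thus in the real case we also obtain a short proof in which the only correction is a deterministic centring.

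The limiting objects and the notion of convergence are those of \cite{Ban}. The language of words and the parity principle come from \cite{AZ,AGZ}. Proving normality by cumulants is classical; see \cite{MN,SS} for traces of random matrices. Neither \eqref{eq:lln} nor the Gaussian limit is new in substance. The first is a weak form of the isotropic semicircle law \cite{KY}. Central limit theorems for bilinear forms in functions of a Wigner matrix were proved by analytic methods in \cite{BP,Lyt,RS,CES}, the closest statement being \cite[Theorem 1.6]{RS}. Duy \cite{Duy} treats a diagonal entry of a power by the moment method. We use none of these limit theorems. The only limit theorem for random matrices that we quote is the classical bound on the operator norm, which \cite{Ban} also takes as known.

\section{Notation and organization}
\begin{enumerate}
\item $\mathcal I$ is the countable set of intervals $(a,b]$ with rational $0\le a<b\le1$. The letters $P,Q,P',Q'$ denote its members, and $|\cdot|$ is Lebesgue measure.
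\item $\mu_n=\frac1n\sum_{i=1}^n\delta_{i/n}$. We identify $L^2(\mu_n)$ with $\mathbb C^n$, with inner product $\langle f,g\rangle_n=\frac1n\sum_i\overline{f(i)}g(i)$ and norm $\|\cdot\|_n$. In this space, $\I_P(i)$ is $1$ if $i/n\in P$ and $0$ otherwise.
\item $\nu$ is the semicircular law on $[-2,2]$. Its $l$th moment $\beta_l$ is the number of Dyck paths with $l$ steps, that is, of nonnegative paths from $0$ to $0$ with steps $\pm1$.
\item The number of nonnegative paths from $0$ to $m$ with $l$ such steps is the ballot number
\[
c_{l,m}=\frac{m+1}{l+1}\binom{l+1}{(l-m)/2},
\]
read as $0$ unless $l-m$ is even and nonnegative.
\item $s_{k,l}$ is the number of Dyck paths with $k+l$ steps whose height after $k$ steps is positive. Cutting a path at that time gives
\begin{equation}\label{eq:s}
s_{k,l}=\sum_{m\ge1}c_{k,m}c_{l,m}=\beta_{k+l}-\beta_k\beta_l.
\end{equation}
\end{enumerate}
Constants in $O(\cdot)$ may depend on the number and size of the powers involved and on the moments of the entries.

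Section \ref{sec:wig} specifies the matrices. Section \ref{sec:ext} recalls the construction of \cite{Ban} and reduces convergence to \eqref{eq:lln}. The theorems are stated in Section \ref{sec:conv} and proved in Section \ref{sec:proofs}.

\section{Wigner matrices}\label{sec:wig}
\begin{definition}\label{def:wig}
A Wigner matrix is a real symmetric or complex Hermitian matrix $W_n=(x_{i,j}/\sqrt n)_{1\le i,j\le n}$ in which the $x_{i,j}$, $i\le j$, are independent and centred. Those with $i<j$ have a common law, not depending on $n$, with $\E|x_{i,j}|^2=1$. We assume that $\sup_{n,i,j}\E|x_{i,j}|^d<\infty$ for every $d$.
\end{definition}
The moment hypothesis of \cite{Ban} implies ours. The kernel $K_n(i/n,j/n)=\sqrt n\,x_{i,j}$ acts on $L^2(\mu_n)$ by
\[
(K_nf)(i)=\frac1n\sum_j\sqrt n\,x_{i,j}f(j)=(W_nf)(i).
\]

The Bai--Yin theorem states that a Hermitian matrix with zero diagonal, whose entries above the diagonal are i.i.d.\ and centred with variance one and finite fourth moment, has norm $(2+o(1))\sqrt n$ almost surely; see \cite{BY}, and \cite[Chapter 5]{BS} for complex entries. The diagonal of $W_n$ has norm $n^{-1/2}\max_i|x_{i,i}|$, which exceeds a fixed $\epsilon>0$ with probability $O(\epsilon^{-4}n^{-1})$ by Markov's inequality. Hence
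\begin{equation}\label{eq:norm}
\|K_n\|_{op}\pto2.
\end{equation}

\section{The extension of \texorpdfstring{$L^2[0,1]$}{L2[0,1]}}\label{sec:ext}
\subsection{The limiting objects}
Let $B_1,B_2,\dots$ be independent standard Brownian sheets on $[0,1]^2$. We place them on the same probability space as the matrices; the coupling is irrelevant. For $l\ge1$ put
\[
\Gamma_l(x,y)=\frac1{\sqrt2}\sum_{m=1}^lc_{l,m}\bigl(B_m(x,y)+B_m(y,x)\bigr),
\]
and write $\Gamma_l(Q,P)$ for the increment of $\Gamma_l$ over the rectangle $Q\times P$. These increments are additive in $Q$ and form a centred Gaussian family. The covariance of two increments of a Brownian sheet is the area common to the rectangles. So by \eqref{eq:s},
\begin{equation}\label{eq:cov}
\E\,\Gamma_k(Q,P)\Gamma_l(Q',P')
=s_{k,l}\bigl(|Q\cap Q'||P\cap P'|+|Q\cap P'||P\cap Q'|\bigr),
\end{equation}
and this holds for intervals with arbitrary endpoints as well.

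The limiting space is generated by the following functions of a half-open interval $J$:
\[
\I_P(J)=\frac{|J\cap P|}{|J|},\qquad
\psi_{l,P}(J)=\frac{\Gamma_l(J,P)}{\sqrt{|J|}}.
\]
For $P=(a,b]$, the second is denoted by $d(\Gamma_l(x,b)-\Gamma_l(x,a))/\sqrt{dx}$ in \cite{Ban}. The inner product $\langle F,G\rangle$ of two set functions is the limit in probability of $\sum_JF(J)G(J)|J|$, where $J$ runs over the cells of a deterministic partition of $(0,1]$ whose mesh tends to zero.

\begin{lemma}\label{lem:inner}
The inner products of the generators exist and are
\[
\langle\I_P,\I_Q\rangle=|P\cap Q|,\qquad
\langle\I_Q,\psi_{l,P}\rangle=0,\qquad
\langle\psi_{k,P},\psi_{l,Q}\rangle=s_{k,l}|P\cap Q|.
\]
\end{lemma}
\begin{proof}
Take a partition of mesh $\delta$. The first sum is $|P\cap Q|+O(\delta)$, since at most four cells contain an endpoint of $P$ or $Q$. For cells $J,J'$ put $\rho_{J,J'}=|J\cap J'|+|J||J'|$. Then $\rho_{J,J'}\le2\delta$ and $\sum_{J,J'}\rho_{J,J'}=2$. By \eqref{eq:cov}, every covariance of the form $\E\,\Gamma_k(J,P)\Gamma_l(J',Q)$ is $O(\rho_{J,J'})$.

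The second sum is $\sum_J|J\cap Q||J|^{-1/2}\Gamma_l(J,P)$. It is centred and its coefficients are at most $\sqrt\delta$, so its variance is $O(\delta)$. The third sum is $\sum_J\Gamma_k(J,P)\Gamma_l(J,Q)$. Its mean is $s_{k,l}|P\cap Q|+O(\delta)$ by \eqref{eq:cov}. Its variance is $O(\sum\rho_{J,J'}^2)=O(\delta)$, by the identity
$\Cov(XY,X'Y')=\E[XX']\E[YY']+\E[XY']\E[YX']$
for centred jointly Gaussian variables.
\end{proof}

\subsection{The Hilbert space and the limiting operator}
\begin{definition}[{\cite[Definitions 11 and 12]{Ban}}]
The space $\mathcal H$ is the completion, modulo null vectors, of the span of the $\I_P$ and the $\psi_{l,P}$. The operator $\mathcal W$ is given by
\begin{equation}\label{eq:W}
\mathcal W\I_P=\psi_{1,P},\qquad
\mathcal W\psi_{l,P}=\beta_{l+1}\I_P+\psi_{l+1,P}-\beta_l\psi_{1,P}.
\end{equation}
\end{definition}
By Lemma \ref{lem:inner}, the closed span of the $\I_P$ is a copy of $L^2[0,1]$ in $\mathcal H$. Theorem \ref{thm:spec} shows that \eqref{eq:W} does define an operator.

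\subsection{The notion of convergence}
\begin{definition}[{\cite[Definitions 7--9]{Ban}}]\label{def:cons}
Random vectors $\psi_{n,l,P}\in L^2(\mu_n)$ are \emph{jointly consistent approximations} of the $\psi_{l,P}$ if there are random vectors $f_{n,l,P}$ such that $\|f_{n,l,P}-\psi_{n,l,P}\|_n\pto0$ for all $l,P$ and, in finite-dimensional distributions,
\begin{equation}\label{eq:fdd}
\bigl(\sqrt n\,\langle\I_Q,f_{n,l,P}\rangle_n\bigr)_{l,P,Q}\dto\bigl(\Gamma_l(Q,P)\bigr)_{l,P,Q}.
\end{equation}
\end{definition}
The quantity $\sqrt n\langle\I_Q,f\rangle_n$ is written $I_{f,1/2}(Q)$ in \cite{Ban}.

\begin{definition}[{\cite[Definition 13]{Ban}}]\label{def:conv}
Let $K_n$ be random operators on $L^2(\mu_n)$ with $\mathbb P(\|K_n\|_{op}\le C)\to1$ for some $C$. We write $K_n\rightsquigarrow\mathcal W$ if there are decompositions
\[
K_n^l\I_P=\beta_l\I_P+\psi_{n,l,P}+\varepsilon_{n,l,P},\qquad\|\varepsilon_{n,l,P}\|_n\pto0,
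\]
with the following properties.
\begin{enumerate}
\item[(a)] $\langle\psi_{n,k,P},\psi_{n,l,Q}\rangle_n\pto\langle\psi_{k,P},\psi_{l,Q}\rangle$ for all $k,l,P,Q$.
\item[(b)] The $\psi_{n,l,P}$ are jointly consistent approximations of the $\psi_{l,P}$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:crit}
Let $K_n$ be any random self-adjoint operators on $L^2(\mu_n)$ such that $\mathbb P(\|K_n\|_{op}\le C)\to1$ for some $C$. Then $K_n\rightsquigarrow\mathcal W$ if and only if \eqref{eq:lln} holds for all $l\ge1$ and $P,Q\in\mathcal I$. In that case one may take $\varepsilon_{n,l,P}=0$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:lln} and put $\psi_{n,l,P}=(K_n^l-\beta_l)\I_P$.

\emph{Property (a).} By self-adjointness and \eqref{eq:lln},
\begin{equation}\label{eq:gram}
\langle\psi_{n,k,P},\psi_{n,l,Q}\rangle_n
=\langle\I_P,(K_n^k-\beta_k)(K_n^l-\beta_l)\I_Q\rangle_n
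\pto(\beta_{k+l}-\beta_k\beta_l)|P\cap Q|.
\end{equation}
This is the required limit, by \eqref{eq:s} and Lemma \ref{lem:inner}.

\emph{Property (b).} Divide $(0,1]$ into $m!$ equal cells $J$, and for $n\ge m!$ put
\[
h^{(m)}_{n,l,P}=\sum_J\frac{n^{-1/2}\Gamma_l(J,P)-\langle\I_J,\psi_{n,l,P}\rangle_n}{\mu_n(J)}\,\I_J.
\]
If $Q$ is a union of cells, then additivity gives
\begin{equation}\label{eq:exact}
\sqrt n\,\bigl\langle\I_Q,\psi_{n,l,P}+h^{(m)}_{n,l,P}\bigr\rangle_n=\Gamma_l(Q,P).
\end{equation}
For fixed $m,l,P$, each coefficient of $h^{(m)}_{n,l,P}$ tends to zero in probability, by \eqref{eq:lln}. Enumerate the pairs $(l,P)$. We can then choose $N_1<N_2<\cdots$, with $N_m\ge m!$, so that
\[
\mathbb P\bigl(\|h^{(m)}_{n,l,P}\|_n>1/m\bigr)\le1/m
\]
for all $n\ge N_m$ and the first $m$ pairs. For $N_m\le n<N_{m+1}$ let $f_{n,l,P}=\psi_{n,l,P}+h^{(m)}_{n,l,P}$. Then $\|f_{n,l,P}-\psi_{n,l,P}\|_n\pto0$. Each $Q\in\mathcal I$ is a union of cells for all large $m$, so \eqref{eq:exact} gives \eqref{eq:fdd}.

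Conversely, suppose that $K_n\rightsquigarrow\mathcal W$. Then $\|(K_n^l-\beta_l)\I_P-f_{n,l,P}\|_n\pto0$, while $\langle\I_Q,f_{n,l,P}\rangle_n\pto0$ by \eqref{eq:fdd}. This gives \eqref{eq:lln}.
\end{proof}

\section{Convergence of Wigner matrices}\label{sec:conv}
From now on $K_n$ is the kernel of a Wigner matrix. The first theorem contains \cite[Theorems 4 and 5]{Ban}.

\begin{theorem}\label{thm:main}
Let $W_n$ be real or complex Wigner matrices as in Definition \ref{def:wig}. Then $K_n\rightsquigarrow\mathcal W$, with $\psi_{n,l,P}=(K_n^l-\beta_l)\I_P$ and $\varepsilon_{n,l,P}=0$.
\end{theorem}

The vectors $f_{n,l,P}$ in the proof of Proposition \ref{prop:crit} were built from the limit. For real entries, centring is enough.

\begin{theorem}\label{thm:clt}
If in addition the entries are real, then the vectors
\[
f_{n,l,P}=K_n^l\I_P-\E[K_n^l\I_P]
\]
satisfy \eqref{eq:fdd}. They differ from $(K_n^l-\beta_l)\I_P$ by deterministic vectors of norm $O(n^{-1/2})$.
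\end{theorem}

The last theorem contains \cite[Theorem 6]{Ban}.

\begin{theorem}\label{thm:spec}
The formulas \eqref{eq:W} define a bounded self-adjoint operator on $\mathcal H$. It is unitarily equivalent to multiplication by $t$ on $L^2([0,1]\times[-2,2],\,dx\,\nu(dt))$. Its spectral measure at any $f\in L^2[0,1]$ is $\|f\|^2\nu$.
\end{theorem}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
A \emph{word} with $l\ge1$ steps is a sequence $w=(i_0,\dots,i_l)$ in $\{1,\dots,n\}$. It is \emph{closed} if $i_l=i_0$. With $x_w=x_{i_0,i_1}\cdots x_{i_{l-1},i_l}$, we have
\begin{equation}\label{eq:Z}
Z_l(Q,P):=\sqrt n\,\langle\I_Q,K_n^l\I_P\rangle_n
=n^{-(l+1)/2}\sum_w\I_Q(i_0)\I_P(i_l)\,x_w.
\end{equation}
A \emph{sentence} is a finite list of words. Its graph consists of the vertices and undirected edges, possibly loops, that these words traverse. Two sentences belong to the same \emph{class} if they differ by a relabelling of the vertices. When the lengths of the words are fixed, the number of classes is bounded in $n$.

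Call a sentence \emph{admissible} if its graph is connected and each edge is traversed at least twice. If an admissible sentence has $L$ steps in all, $e$ edges and $v$ vertices, then
\begin{equation}\label{eq:count}
v\le e+1\le L/2+1.
\end{equation}
We have $v=L/2+1$ exactly when the graph is a tree and each edge is traversed exactly twice. We then call the sentence a \emph{double tree}. Otherwise $v\le(L+1)/2$. We need two standard facts \cite[Section 2.1]{AGZ}.

\smallskip\noindent
\textbf{Parity.} A walk on a tree traverses an edge an odd number of times exactly when that edge lies on the path between its endpoints. Indeed, deleting the edge cuts the tree in two, and each traversal changes sides.

\smallskip\noindent
\textbf{Wigner's count.} A single word that is a double tree is closed, by parity, and traverses each edge once in each direction. Recording the distance from $i_0$ is a bijection from the classes of such words with $l$ steps to the Dyck paths with $l$ steps, for $n>l$. The inverse moves to a new vertex at each up step and returns to the parent at each down step.

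\smallskip
The joint cumulant of $X_1,\dots,X_r$ is the sum over set partitions $\pi$ of $\{1,\dots,r\}$
\begin{equation}\label{eq:kappa}
\kappa(X_1,\dots,X_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\E\prod_{j\in A}X_j.
\end{equation}
It is multilinear, and it vanishes if the variables split into two nonempty independent families. For $r\ge2$ it is unchanged by adding constants to the variables; see \cite[Section 6.1]{JLR}. For $r=2$ it is $\E[X_1X_2]-\E X_1\,\E X_2$, and Theorem \ref{thm:main} needs no higher cumulant.

\begin{lemma}\label{lem:count}
For fixed powers $l,l_1,\dots,l_r\ge1$, and uniformly in $i$,
\begin{gather}
\E(K_n^l\I_P)(i)=\beta_l\I_P(i)+O(n^{-1/2}),\label{eq:mean}\\
\kappa\bigl(Z_{l_1}(Q_1,P_1),\dots,Z_{l_r}(Q_r,P_r)\bigr)=O(n^{1-r/2}).\label{eq:cum}
\end{gather}
When the cumulant is expanded using \eqref{eq:Z}, the sentences that are not double trees contribute $O(n^{(1-r)/2})$.
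\end{lemma}
\begin{proof}
The mean is $n^{-l/2}\sum_{w:\,i_0=i}\I_P(i_l)\E x_w$. Only admissible words contribute, since the entries are independent and centred. Those that are not double trees have at most $(l-1)/2$ vertices besides $i$, and they contribute $O(n^{-1/2})$. The double trees are closed and have $\E x_w=1$. They form $\beta_l$ classes, each containing $n^{l/2}(1+O(1/n))$ words that start at $i$. This proves \eqref{eq:mean}.

Put $L=l_1+\dots+l_r$. By multilinearity, the cumulant is $n^{-(L+r)/2}$ times a sum over sentences of the bounded terms $\kappa(x_{w_1},\dots,x_{w_r})$. If some edge is traversed only once, every product in \eqref{eq:kappa} has a zero factor. If the graph is disconnected, the term vanishes by independence. So only admissible sentences contribute. By \eqref{eq:count} there are $O(n^{L/2+1})$ of them, and all but $O(n^{(L+1)/2})$ are double trees.
\end{proof}

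\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:mean}, the mean of $\langle\I_Q,K_n^l\I_P\rangle_n$ tends to $\beta_l|P\cap Q|$. Since $\overline{Z_l(Q,P)}=Z_l(P,Q)$, its variance is $n^{-1}\kappa(Z_l(Q,P),Z_l(P,Q))$, which is $O(1/n)$ by \eqref{eq:cum}. Chebyshev's inequality gives \eqref{eq:lln}. Now apply \eqref{eq:norm} and Proposition \ref{prop:crit}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} remains true if the diagonal entries satisfy the moment bounds but are neither independent nor centred. Deleting the diagonal changes $K_n$, and hence each $K_n^l$, by an operator whose norm tends to zero in probability. This affects neither \eqref{eq:norm} nor \eqref{eq:lln}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The last assertion follows from \eqref{eq:mean}. The variables on the left of \eqref{eq:fdd} are $Z_l(Q,P)-\E Z_l(Q,P)$. By \eqref{eq:cum}, their joint cumulants of order at least three tend to zero. Moments are polynomials in cumulants, so by the method of moments it remains to show that $\Cov(Z_k(Q,P),Z_l(Q',P'))$ tends to the right side of \eqref{eq:cov}.

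By Lemma \ref{lem:count} we need only consider double trees $(w,w')$, and by independence only those in which $w$ and $w'$ share an edge. Each word traverses a shared edge exactly once, so $\E x_w=\E x_{w'}=0$. As the entries are real, $\E[x_wx_{w'}]=1$. Each such pair therefore contributes $n^{-v}$, where $v=(k+l)/2+1$ is its number of vertices.

For either word, the edges traversed an odd number of times are exactly the shared edges. By parity, the two words have the same two distinct endpoints. Say $w$ runs from $i$ to $j$. Then $w'$ runs either from $j$ to $i$ or from $i$ to $j$.

In the first case, follow $w$ and then $w'$. The result is a single word with $k+l$ steps that is a double tree and is away from its starting point after $k$ steps. Conversely, cutting any such word after $k$ steps gives a pair of this kind, since both pieces traverse the path from $i$ to $j$. By Wigner's count, these pairs form $s_{k,l}$ classes. The indicators in \eqref{eq:Z} require $i/n\in Q\cap P'$ and $j/n\in P\cap Q'$, and leave the other vertices free. Each class thus contains
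\[
n^v\bigl(|Q\cap P'||P\cap Q'|+O(1/n)\bigr)
\]
pairs that occur in the sum. So the first case contributes $s_{k,l}|Q\cap P'||P\cap Q'|$ in the limit.

Reversing $w'$ turns the second case into the first, with $P'$ and $Q'$ exchanged. It contributes $s_{k,l}|Q\cap Q'||P\cap P'|$. The total is \eqref{eq:cov}.
\end{proof}

\begin{remark}
For real entries, Theorem \ref{thm:clt} gives property (b) of Definition \ref{def:conv} directly. Together with \eqref{eq:gram}, it proves Theorem \ref{thm:main} without the corrections $h^{(m)}_{n,l,P}$. The centring cannot be dropped in general: for $P=(0,1]$, the words $(i,j,i,j)$ give $\E Z_3(P,P)\to\E x_{1,2}^3$, although $\beta_3=0$. This shift also appears in \cite{RS}. Nor does Theorem \ref{thm:clt} extend to all complex entries. For the GUE and disjoint $P,Q$, the imaginary part of $Z_1(Q,P)$ is Gaussian with variance tending to $|P||Q|/2$, whereas $\Gamma_1$ is real. In that case Theorem \ref{thm:main} depends on the freedom allowed by Definition \ref{def:cons}.
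\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Put $e_{0,P}=\I_P$ and $e_{l,P}=\beta_l\I_P+\psi_{l,P}$ for $l\ge1$. By Lemma \ref{lem:inner} and \eqref{eq:s},
\[
\langle e_{k,P},e_{l,Q}\rangle=\beta_{k+l}|P\cap Q|\qquad(k,l\ge0).
\]
The functions $\I_P(x)t^l$ have the same inner products in $L^2(dx\,\nu(dt))$, and both families have dense span. Hence $Ue_{l,P}=\I_P(x)t^l$ defines a unitary map $U$.

Let $M$ be multiplication by $t$. The bounded self-adjoint operator $U^{-1}MU$ sends $e_{l,P}$ to $e_{l+1,P}$. Since $\beta_1=0$, it sends $\I_P$ to $\psi_{1,P}$, and it sends $\psi_{l,P}=e_{l,P}-\beta_le_{0,P}$ to $e_{l+1,P}-\beta_l\psi_{1,P}$. These are the formulas \eqref{eq:W}, so $\mathcal W=U^{-1}MU$. Finally, for $f\in L^2[0,1]$ we have $(Uf)(x,t)=f(x)$, and the spectral measure of $M$ at this function is $\|f\|^2\nu$.
\end{proof}

\begin{thebibliography}{AGZ10}

\bibitem[AGZ10]{AGZ}
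G.~W. Anderson, A.~Guionnet and O.~Zeitouni,
\emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem[AZ06]{AZ}
G.~W. Anderson and O.~Zeitouni,
A CLT for a band matrix model,
\emph{Probab. Theory Related Fields} 134 (2006), 283--338.

\bibitem[Ban25]{Ban}
D.~Banerjee,
Operator limit of Wigner matrices I, arXiv:2503.23940.

\bibitem[BP12]{BP}
Z.~D. Bai and G.~M. Pan,
Limiting behavior of eigenvectors of large Wigner matrices,
\emph{J. Stat. Phys.} 146 (2012), 519--549.

\bibitem[BS10]{BS}
Z.~D. Bai and J.~W. Silverstein,
\emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem[BY88]{BY}
Z.~D. Bai and Y.~Q. Yin,
Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix,
\emph{Ann. Probab.} 16 (1988), 1729--1741.

\bibitem[CES20]{CES}
G.~Cipolloni, L.~Erd\H{o}s and D.~Schr\"oder,
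Functional central limit theorems for Wigner matrices, arXiv:2012.13218.

\bibitem[Duy14]{Duy}
T.~K. Duy,
Central limit theorem for moments of spectral measures of Wigner matrices, arXiv:1409.1402.

\bibitem[JLR00]{JLR}
S.~Janson, T.~{\L}uczak and A.~Ruci\'nski,
\emph{Random Graphs}, Wiley, 2000.

\bibitem[KY11]{KY}
A.~Knowles and J.~Yin,
The isotropic semicircle law and deformation of Wigner matrices, arXiv:1110.6449.

\bibitem[Lyt12]{Lyt}
A.~Lytova,
On non-Gaussian limiting laws for certain statistics of Wigner matrices, arXiv:1201.3027.

\bibitem[MN03]{MN}
J.~A. Mingo and A.~Nica,
Annular non-crossing permutations and partitions, and second-order asymptotics for random matrices, arXiv:math/0303312.

\bibitem[RRV11]{RRV}
J.~A. Ram\'irez, B.~Rider and B.~Vir\'ag,
Beta ensembles, stochastic Airy spectrum, and a diffusion,
\emph{J. Amer. Math. Soc.} 24 (2011), 919--944.

\bibitem[RS12]{RS}
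D.~Renfrew and A.~Soshnikov,
On finite rank deformations of Wigner matrices II: delocalized perturbations, arXiv:1203.5130.

\bibitem[SS06]{SS}
J.~Schenker and H.~Schulz-Baldes,
Gaussian fluctuations for random matrices with correlated entries, arXiv:math-ph/0607028.

\bibitem[Wig55]{Wig}
E.~P. Wigner,
Characteristic vectors of bordered matrices with infinite dimensions,
\emph{Ann. of Math.} 62 (1955), 548--564.

\end{thebibliography}
\end{document}
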